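# Nonsmooth analysis of eigenvalues with arbitrary Jordan structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral abscissa of a complex matrix is the largest real part of an eigenvalue. This paper computes its approximate (limiting Fréchet), horizon and Clarke subdifferentials at every complex matrix, solving a problem left open by Burke and Overton. The approximate and horizon formulae are proved for every permutation-invariant polyhedral convex function of the real parts of the eigenvalues. The Jordan structure enters them through one condition: on each joint eigenspace of matrix and subgradient, of dimension $m$, some combination of the two nilpotent parts, with slope in the closed right half-plane or infinite, has vanishing $\lceil m/2\rceil$'th power.

**Key words.** eigenvalue optimization – spectral abscissa – approximate subdifferential – Clarke subgradient – derogatory matrix – commuting nilpotent matrices

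## 1. Introduction

For symmetric matrices, the first-order nonsmooth analysis of eigenvalues is complete. Lewis [10] showed that, for a permutation-invariant function $f$, a matrix $Y$ is a subgradient of $f\circ\lambda$ at $X$ exactly when the two matrices commute and the eigenvalues of $Y$ form a subgradient of $f$ at the corresponding eigenvalues of $X$. Stability problems, however, involve nonsymmetric matrices. The basic function there is the *spectral abscissa*
$$\alpha(X)=\max_i\operatorname{Re}\lambda_i(X)$$
on the space $M(n)$ of $n\times n$ complex matrices. In general it is neither convex nor locally Lipschitz.

Burke and Overton [6] computed the regular subgradients of $\alpha$ everywhere. They found all subgradients when the rightmost eigenvalues are either all nonderogatory (one Jordan block each) or all nondefective (blocks of size one), and left the general case open. Grundel and Overton [7] settled the smallest remaining case, a $3\times3$ matrix with blocks of sizes two and one. Burke and Eaton [5] extended the nonderogatory theory to other spectral max functions, and recorded that formulae in the derogatory case were mostly unknown even for $\alpha$.

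The general answer rests on the following notion.

**Definition 1.** A pair $(N,M)$ of commuting nilpotent operators on a space of dimension $m$ is **admissible** if, with $k=\lceil m/2\rceil$,
$$N^k=0,\qquad\text{or}\qquad (M-\theta N)^k=0\ \text{ for some }\theta\text{ with }\operatorname{Re}\theta\ge0 .$$

Pair matrices by $\langle Y,Z\rangle=\operatorname{Re}\operatorname{tr}YZ$. We prove that $Y\in\partial\alpha(X)$ if and only if:

- $Y$ commutes with $X$, and vanishes on the generalized eigenspaces of all eigenvalues of $X$ except the rightmost ones;
- the eigenvalues of $Y$ are nonnegative and sum to one;
- on each joint generalized eigenspace, the nilpotent parts of $X$ and $Y$ form an admissible pair.

The main result (Theorem 3) gives the corresponding formula for $f\circ\operatorname{Re}\lambda$, for any permutation-invariant polyhedral convex function $f$, possibly extended-valued. This covers sums of largest real parts and the normal cone to the set of matrices with spectrum in the closed left half-plane. We deduce the subdifferential of the spectral radius wherever the radius is positive, and the Clarke subdifferential of $\alpha$ everywhere. All subdifferentials are taken in the space of complex matrices.

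Applying a chain rule to the characteristic polynomial cannot give these results. The adjoint of its derivative produces only polynomials in $X$, whereas at a derogatory matrix there are in general other subgradients.

The proof has two main ingredients. The first is a result on limits of normal spaces to nilpotent similarity orbits (§3), which supplies the approximating sequences. It contains the irreducibility of the variety of commuting nilpotent pairs [1, 2] as a special case. The second is the Grace–Walsh–Szegő coincidence theorem (§4), which controls what happens when several eigenvalues coalesce.

## 2. Subgradients and commuting pairs

We follow the terminology of [15]. Let $F:M(n)\to(-\infty,+\infty]$ be finite at $X$. A matrix $Y$ is a *regular subgradient*, written $Y\in\hat\partial F(X)$, if
$$F(X+Z)\ge F(X)+\langle Y,Z\rangle+o(Z)\quad\text{as }Z\to0 .$$
Consider sequences $X_r\to X$ with $F(X_r)\to F(X)$, and $Y_r\in\hat\partial F(X_r)$. The possible limits of $Y_r$ form the *(approximate) subdifferential* $\partial F(X)$. The possible limits of $t_rY_r$, with $t_r\downarrow0$, form the *horizon subdifferential* $\partial^\infty F(X)$.

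Our pairing is invariant under similarity. For the inner product $\operatorname{Re}\operatorname{tr}Y^*Z$ used in [6], replace each subgradient by its conjugate transpose.

If $X$ and $Y$ commute, then $\mathbf C^n$ is the direct sum of their *joint eigenspaces*, the maximal subspaces on which
$$X=\mu I+N,\qquad Y=yI+M,\qquad N,\ M\text{ nilpotent}.$$
We call $N$ and $M$ the *nilpotent parts*. Repeating each pair $(\mu,y)$ according to the dimension of its subspace gives the *joint eigenvalues* $(\lambda_i,y_i)$, for $i=1,\dots,n$.

A *linear form* means a nonzero homogeneous polynomial $\ell(s,t)$ of degree one. Call it *admissible* if it is a multiple of $s$, or of $t-\theta s$ with $\operatorname{Re}\theta\ge0$. Equivalently, it is a multiple of
$$\ell_z(s,t)=(1-z)t-(1+z)s\quad\text{with }|z|\le1. \tag{1}$$
Thus $(N,M)$ is admissible exactly when $\ell(N,M)^k=0$ for some admissible form $\ell$.

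We use the following classical result (see [13, §3.4]).

**Grace–Walsh–Szegő Theorem.** *Let $\Psi(z_1,\dots,z_k)$ be a symmetric polynomial that is affine in each variable. If $z_1,\dots,z_k$ lie in the closed unit disc, then $\Psi(z_1,\dots,z_k)=\Psi(z,\dots,z)$ for some $z$ in that disc.*

We also use three standard facts about complex varieties [12].

- The Zariski and Euclidean closures of a constructible set agree.
- In an irreducible variety, a constructible subset of smaller dimension has dense complement.
- If a polynomial does not vanish identically on an irreducible affine variety, then every component of its zero set there has codimension one.

## 3. Limits of normal spaces

The normal space to the similarity orbit of a matrix $M$, at $M$, consists of the matrices commuting with $M$. This section shows that the nilpotent elements of this space are limits of normal vectors to every adjacent nilpotent orbit.

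Let $\nu$ be a partition of $m$, with $l(\nu)$ nonzero parts. A nilpotent matrix has *type* $\nu$ if these parts are the sizes of its Jordan blocks. Define
$$C_\nu=\{(N,M)\in M(m)^2: NM=MN,\ M\text{ nilpotent of type }\nu\},$$
and let $C_\nu^0$ be the subset where $N$ is also nilpotent. As a vector bundle over an orbit, $C_\nu$ is irreducible, of dimension $m^2$.

Recall the structure of the commutant of a matrix $M$ of type $\nu$. If $\nu$ has $r_d$ parts equal to $d$, there is an algebra homomorphism
$$N\mapsto(N_d)_d\in\prod_d M(r_d) \tag{2}$$
from the commutant onto the product, with nilpotent kernel. In a Jordan basis for $M$, the entries of $N_d$ are the diagonal coefficients of the triangular Toeplitz blocks of $N$ joining Jordan blocks of size $d$. The eigenvalues of $N$ are therefore those of the matrices $N_d$.

The nilpotent matrices in $M(r)$ form an irreducible variety of codimension $r$. Hence
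$$C_\nu^0\text{ is irreducible, of dimension }m^2-l(\nu). \tag{3}$$

Write $\nu\preceq\pi$ for the dominance order on partitions of $m$: each partial sum $\nu_1+\dots+\nu_j$ of the largest parts is at most the corresponding sum for $\pi$. Equivalently, $\pi$ arises from $\nu$ by repeatedly moving one unit from a part to another part at least as large.

**Theorem 1 (Limits of normal spaces).** *If $\nu\preceq\pi$, then $C_\nu^0\subset\operatorname{cl}C_\pi$.*

We first treat two blocks by an explicit deformation, and then reduce to that case by counting dimensions. The second case in the next proof is the familiar smoothing of a divisor on a nodal curve (compare [14]).

**Lemma 1 (Two blocks).** *If $a\ge b\ge1$, $a'>a$, $b'\ge 0$ and $a'+b'=a+b=m$, then $C^0_{(a,b)}\subset\operatorname{cl}C_{(a',b')}$.*

*Proof.* It suffices to treat a dense set of pairs $(N,M)$ in $C^0_{(a,b)}$.

*Case $a-b\le1$.* The set $C^0_{(a,b)}$ contains $(J,J^2)$, where $J$ is a single nilpotent Jordan block. By (3), we may therefore assume that $N$ has a single block, and choose a basis in which it is the companion matrix of $z^m$. Then $M=N^2u(N)$ for a polynomial $u$ with $u(0)\ne0$.

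Let $N_\epsilon$ be the companion matrix of $z^{a'}(z-\epsilon)^{b'}$, and put $M_\epsilon=N_\epsilon(N_\epsilon-\epsilon I)u(N_\epsilon)$. For small $\epsilon\ne0$ the matrix $M_\epsilon$ is nilpotent of type $(a',b')$, and $(N_\epsilon,M_\epsilon)\to(N,M)$.

*Case $a-b\ge2$.* Let power series in $t$ act through $t=M$, and let $e_1,e_2$ generate the blocks of sizes $a,b$. The nilpotent matrices commuting with $M$ are given by
$$Ne_1=he_1+ge_2,\qquad Ne_2=t^{a-b}qe_1+pe_2,$$
for polynomials $g,h,p,q$ with $h(0)=p(0)=0$. After an arbitrarily small perturbation, $g(0)q(0)\ne0$, and $(p-h)^2+4t^{a-b}qg$ vanishes to order exactly two at zero. Then $e_1$ generates the whole space under $N$ and $M$.

The operator $T=N-h(M)$ satisfies
$$t^bT=0,\qquad T^2-(p-h)T-t^{a-b}qg=0 .$$
The second equation factors as $(T-r_1)(T-r_2)=0$, where the power series $r_1$, $r_2$ and $r_1-r_2$ have orders $a-b-1$, $1$ and $1$ respectively. Using the invertible series $w=t/(r_1-r_2)$, define nilpotent operators
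$$A=w(T-r_2),\qquad B=-w(T-r_1).$$
Then $AB=0$ and $A+B=M$, and hence
$$T=(r_1/t)A+(r_2/t)B=r_1(A)+r_2(B).$$
In particular, $N$ is a polynomial in $A$ and $B$.

Put $n_1=a-1$ and $n_2=b+1$. The relation $t^bT=0$ becomes $A^br_1(A)+B^br_2(B)=0$. Multiplying by $A$ and by $B$ gives $A^{n_1+1}=B^{n_2+1}=0$. The relation thus reduces to
$$A^{n_1}=\kappa B^{n_2},\qquad\text{with }\kappa\ne0. \tag{4}$$
Consequently the $m$ monomials
$$1,\ A,\dots,A^{n_1},\ B,\dots,B^{n_2-1}, \tag{5}$$
applied to $e_1$, span the space, and so form a basis.

The integers $a'-n_2$ and $n_2-b'$ are both at least two. We can therefore choose distinct nonzero numbers $P,Q\to0$ with
$$(-1)^mP^{a'-n_2}=-\kappa Q^{n_2-b'} .$$
In the algebra $\mathbf C[z]/((z-P)^{a'}(z-Q)^{b'})$, put $\tilde A=z$ and $\tilde B=PQ/z$. The monomials (5) in $\tilde A,\tilde B$ are multiples of $m$ consecutive powers of $z$, so they form a basis. As Laurent polynomials in $z$,
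$$\tilde A^{-n_2}(\tilde A-P)^{a'}(\tilde A-Q)^{b'}=-\kappa\,\tilde B^{-n_1}(\tilde B-Q)^{a'}(\tilde B-P)^{b'} .$$
Read the nonnegative powers of $z$ from the left side and the negative powers from the right. This shows that, in the algebra,
$$\tilde A^{n_1}-\kappa\tilde B^{n_2}+\sum_{0\le j<n_1}c_j\tilde A^j+\sum_{0<j<n_2}d_j\tilde B^j=0,\qquad c_j,\,d_j\to0 .$$
This relation, its product with $\tilde A$, and $\tilde A\tilde B=PQ$ determine the matrices of multiplication by $\tilde A$ and $\tilde B$ in the basis (5). By (4), these matrices converge to those of $A$ and $B$.

Finally,
$$\tilde M=\tilde A+\tilde B-P-Q=(z-P)(z-Q)/z$$
is nilpotent of type $(a',b')$ and converges to $M$. Substituting $\tilde A,\tilde B$ in the polynomial expressing $N$ gives a matrix that commutes with $\tilde M$ and converges to $N$. □

**Lemma 2 (Collision).** *Let $(N,M)\in\operatorname{cl}C_\pi$ with $N$ nilpotent, and let $\pi_i\ge\pi_j$ be parts of $\pi$, with $i\ne j$. Then $(N,M)$ is a limit of direct sums $(N',M')\oplus(N'',M'')$ of commuting pairs with the following properties.*

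- *The operator $N'$ has a single eigenvalue.*
- *The operator $M'$ is nilpotent with exactly two blocks, each of size at most $\pi_i$.*
- *The operator $M''$ is nilpotent, and its type is $\pi$ with $\pi_i$ and $\pi_j$ deleted.*

*Proof.* Put $l=l(\pi)$. Consider the triples
$$\Big(S\big(\textstyle\bigoplus_h p_h(J_h)\big)S^{-1},\ S\big(\bigoplus_h J_h\big)S^{-1},\ \xi\Big),\qquad \xi=(p_1(0),\dots,p_l(0)).$$
Here $S$ is invertible, $J_h$ is the nilpotent Jordan block of size $\pi_h$, and $p_h$ is a polynomial of degree less than $\pi_h$. We require the entries of $\xi$ to be distinct. The closure $\Gamma$ of this set is irreducible.

At every point $(\tilde N,\tilde M,\xi)$ of $\Gamma$, the characteristic polynomial of $\tilde N$ is $\prod_h(z-\xi_h)^{\pi_h}$. Forgetting $\xi$ is therefore a proper map with finite fibres. Its image contains all pairs in $C_\pi$ whose first matrix has $l$ distinct eigenvalues, and these are dense in $C_\pi$ by (2). So the image is $\operatorname{cl}C_\pi$. It follows that $\dim\Gamma=m^2$ and $(N,M,0)\in\Gamma$.

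Continuity of spectral projections and lower semicontinuity of rank give the following property throughout $\Gamma$:

$(*)$ On the generalized eigenspace of $\tilde N$ for an eigenvalue $\mu$, the operator $\tilde M$ has at least $|\{h:\xi_h=\mu\}|$ blocks, each of size at most $\max\{\pi_h:\xi_h=\mu\}$.

Let $D$ be an irreducible component of $\Gamma\cap\{\xi_i=\xi_j\}$ through $(N,M,0)$. Its dimension is $m^2-1$.

Now consider commuting pairs in which $\tilde N$ has $c$ distinct eigenvalues and $\tilde M$ is nilpotent with $l'$ blocks. If the generalized eigenspaces have dimensions $m_1,\dots,m_c$, choosing them takes $m^2-\sum m_h^2$ parameters. By (3), choosing the two operators on them takes $\sum m_h^2+c-l'$ parameters. Such pairs thus form a constructible set of dimension at most $m^2+c-l'$.

On $D$ we have $c\le l-1$ and $l'\ge l$. Hence $c=l-1$ and $l'=l$ on a dense subset of $D$. At such points the only coincidence among the entries of $\xi$ is $\xi_i=\xi_j$, and each block count in $(*)$ is exact. This gives the required decomposition. □

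*Proof of Theorem 1.* Suppose that $N$ is nilpotent and $(N,M)\in\operatorname{cl}C_\pi$. Let $\pi'$ arise from $\pi$ by replacing parts $\pi_i\ge\pi_j$ with $\pi_i+1$ and $\pi_j-1$. By induction, it suffices to show $(N,M)\in\operatorname{cl}C_{\pi'}$.

Apply the Collision Lemma. Adding a scalar to the first matrix preserves each set $C_\nu$, so the Two Blocks Lemma shows $(N',M')\in\operatorname{cl}C_{(\pi_i+1,\pi_j-1)}$. Each approximating direct sum therefore lies in $\operatorname{cl}C_{\pi'}$, and so does the limit. □

**Corollary 1 (Half powers).** *Let $N,M\in M(m)$ be commuting nilpotent matrices, and let $k=\lceil m/2\rceil$.*

(i) *Some linear form $\ell$ satisfies $\ell(N,M)^k=0$.*

(ii) *If $M^k=0$, then $(N,M)$ is a limit of pairs $(N_r,N_r^2u_r(N_r))$, with $N_r$ nilpotent and $u_r$ a polynomial.*

*Proof.* We may assume $m\ge2$.

(i) Theorem 1 with $\pi=(m)$ shows that $(N,M)$ is a limit of pairs $(q_r(M_r),M_r)$, with $M_r$ nilpotent and $q_r$ a polynomial. Taking traces gives $q_r(0)\to0$, so we may assume $q_r(0)=0$. Since $M_r^{2k}=0$, we have $(q_r(M_r)-q_r'(0)M_r)^k=0$. Normalize these linear forms and take a convergent subsequence.

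(ii) The type of $M$ is dominated by $\pi=(k,m-k)$, so $(N,M)\in\operatorname{cl}C_\pi$. The only partition of $m$ into two parts of size at most $k$ is $\pi$ itself. The Collision Lemma therefore gives $(N,M)\in\operatorname{cl}C_\pi^0$, after subtracting scalars that tend to zero. By the first case in the proof of Lemma 1, pairs of the required form are dense in $C^0_\pi$. □

## 4. Admissible pairs

In this section $N$ and $M$ are commuting nilpotent operators on a space $V$ of dimension $m$, and $k=\lceil m/2\rceil$. The ring $R=\mathbf C[[s,t]]$, with maximal ideal $\mathfrak m$, acts on $V$ through $s=N$ and $t=M$.

Let $d$ be the largest integer with $\mathfrak m^dV\ne0$. A *top functional* is a nonzero functional on the homogeneous polynomials of degree $d$ that has the form
$$\Phi(q)=\varphi(q(N,M)v),\qquad v\in V,\ \varphi\in V^* .$$

**Lemma 3 (Dichotomy).** *Suppose $d\ge k$, and let $\Phi$ be a top functional. Then one of the following holds.*

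(i) *$\Phi$ is a multiple of evaluation at a nonzero point $\zeta\in\mathbf C^2$. A linear form $\ell_0$ vanishing at $\zeta$ satisfies $\ell_0(N,M)^k=0$, and any product of $k$ linear forms that annihilates $V$ has a factor proportional to $\ell_0$.*

(ii) *We have $m=2k$, $d=k\ge2$ and $V=Rv$. The quotients $\mathfrak m^iv/\mathfrak m^{i+1}v$, for $0\le i\le k$, have dimensions $1,2,\dots,2,1$. A homogeneous polynomial $q$ of degree $k$ annihilates $V$ exactly when $\Phi(q)=0$.*

*Proof.* Suppose that $\Phi$ is a multiple of evaluation at $\zeta$, and that $\ell_1\cdots\ell_k$ annihilates $V$. Multiply this product by $\ell^{d-k}$, where $\ell(\zeta)\ne0$, and apply $\Phi$. This shows that some $\ell_i$ vanishes at $\zeta$. In particular, the form supplied by Corollary 1(i) vanishes at $\zeta$, so (i) holds.

Now suppose that $\Phi$ is not a multiple of an evaluation, so $d\ge2$. Let $\rho_i$ be the rank of the pairing $(q,q')\mapsto\Phi(qq')$ between homogeneous polynomials of degrees $i$ and $d-i$. Since $\mathfrak m^{d+1}V=0$,
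$$\dim\mathfrak m^iv/\mathfrak m^{i+1}v\ge\rho_i\ge1 .$$

We claim $\rho_i\ge2$ for $0<i<d$. Put $c_j=\Phi(s^{d-j}t^j)$. After a linear change of variables we may assume $c_0=1$. If $\rho_i=1$, then $c_{j+j'}=c_jc_{j'}$ whenever $j\le i$ and $j'\le d-i$. This forces $c_j=c_1^j$ for all $j$, making $\Phi$ an evaluation.

Thus $m\ge\dim Rv\ge2d\ge2k\ge m$, and equality holds throughout. In particular $V=Rv$, and $\mathfrak m^kv$ is a line on which $\varphi$ is nonzero. Statement (ii) follows. □

**Theorem 2 (Admissible pairs).** *The following properties are equivalent.*

(a) *The pair $(N,M)$ is admissible.*

(b) *Some product of $k$ admissible linear forms annihilates $V$.*

(c) *The pair $(N,M)$ is a limit of pairs $(N_r,p_r(N_r))$, where $N_r$ is nilpotent and the polynomial $p_r$ satisfies $p_r(0)=0$ and $\operatorname{Re}p_r'(0)\ge0$.*

*Proof.* Clearly (a) implies (b). Conversely, assume that $\ell_{z_1}\cdots\ell_{z_k}$ annihilates $V$, with each $|z_i|\le1$. If $d<k$ then $N^k=0$, so suppose $d\ge k$ and apply the Dichotomy Lemma.

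In case (i), $\ell_0$ is proportional to an admissible form, and (a) follows. In case (ii), apply the Grace–Walsh–Szegő Theorem to
$$\Psi(w_1,\dots,w_k)=\Phi(\ell_{w_1}\cdots\ell_{w_k}).$$
It gives $z$ with $|z|\le1$ and $\Phi(\ell_z^k)=0$. Hence $\ell_z(N,M)^k=0$.

If (c) holds, then $(p_r(N_r)-p_r'(0)N_r)^k=0$ for each $r$. Compactness of the disc in (1) gives (a).

Finally, assume (a). If $(M-\theta N)^k=0$, then (c) follows from Corollary 1(ii) applied to $(N,M-\theta N)$. If $N^k=0$, the same corollary gives nilpotent operators $M_r\to M$ with $M_r^2u_r(M_r)\to N$. Put $N_r=r^{-1}M_r+M_r^2u_r(M_r)$. Inverting this power series gives $M_r=p_r(N_r)$, with $p_r(0)=0$ and $p_r'(0)=r$. □

## 5. Regular subgradients

From now on, $f:\mathbf R^n\to(-\infty,+\infty]$ is a permutation-invariant polyhedral convex function, and
$$F(X)=f(\operatorname{Re}\lambda(X)).$$
For the abscissa, the two results of this section are contained in [6]. We give direct proofs in the form needed here. Write $p[\mu,\mu']$ for the divided difference of a polynomial $p$, with $p[\mu,\mu]=p'(\mu)$.

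**Proposition 1 (Slopes).** *If $Y\in\hat\partial F(X)$, then $Y=p(X)$ for a polynomial $p$ satisfying*
$$(p(\lambda_i))_i\in\partial f(\operatorname{Re}\lambda)\qquad\text{and}\qquad\operatorname{Re}p[\lambda_i,\lambda_j]\ge0\quad(i\ne j),$$
*where $\lambda=\lambda(X)$.*

*Proof.* The function $F$ is constant on the similarity orbit of $X$. Hence $\langle Y,XZ-ZX\rangle=0$ for all $Z$, so $XY=YX$.

In any basis making $X$ upper triangular, strictly upper triangular perturbations leave $F$ unchanged, so $Y$ is also upper triangular. Thus $Y$ preserves every invariant subspace of $X$.

These two properties make $Y$ a polynomial in $X$ [4]. Indeed, choose a vector $e$ generating a cyclic subspace of maximal dimension, and an invariant complement $W$. Write $Ye=p(X)e$. For $w\in W$ there is a polynomial $q$ with
$$(Y-p(X))w=(Y-p(X))(e+w)=q(X)(e+w).$$
The left side lies in $W$, so $q(X)e=0$, whence $q(X)=0$. Therefore $Y=p(X)$.

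Next use diagonal perturbations in a triangularizing basis. Imaginary perturbations show that the vector $y=(p(\lambda_i))$ is real. Real perturbations show that $y\in\partial f(x)$, where $x=\operatorname{Re}\lambda$. Exchanging two coordinates of $x$ in the subgradient inequality gives $(y_i-y_j)(x_i-x_j)\ge0$. This proves the slope inequality when $\lambda_i\ne\lambda_j$.

At each nondefective eigenvalue $\mu$, we can arrange $p'(\mu)=0$ without changing $p(X)$. At a defective eigenvalue $\mu$, choose a triangularizing basis with $Xe_1=\mu e_1$ and $Xe_2=\mu e_2+e_1$. Subtracting $\epsilon>0$ from the $(2,1)$ entry moves two eigenvalues to $\mu\pm i\sqrt\epsilon$, and so leaves $F$ unchanged. The $(1,2)$ entry of $Y$ is $p'(\mu)$, so $0\ge-\epsilon\operatorname{Re}p'(\mu)+o(\epsilon)$. □

For the converse direction we recall a consequence of the Cauchy integral formula. Let $P$ be the spectral projection for a set of eigenvalues of $X$, and let $q$ be a polynomial. Then the sum of $q$ over the nearby eigenvalues of $X+Z$ is holomorphic in $Z$ and equals
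$$\operatorname{tr}q(X)P+\operatorname{tr}\big(q'(X)PZ\big)+o(Z). \tag{6}$$

**Lemma 4 (Splitting).** *Let $\mu$ be an eigenvalue of $X$, with spectral projection $P$, and put $N=(X-\mu I)P$. Let $\delta(Z)$ be the difference between the largest and smallest real parts of the eigenvalues of $X+Z$ near $\mu$. If a polynomial $p$ satisfies $p(0)=0$ and $\operatorname{Re}p'(0)\ge0$, then for any $c>0$,*
$$\langle p(N),Z\rangle\le c\,\delta(Z)+o(Z).$$

*Proof.* The left side is $O(\|Z\|)$, so we need only consider perturbations with $\delta(Z)=O(\|Z\|)$. Write the eigenvalues near $\mu$ as $\mu+\zeta_i$, so $\zeta_i\to0$.

By (6), both $\sum\zeta_i$ and $\sum\zeta_i^2$ are $O(\|Z\|)$. Hence $\operatorname{Re}\zeta_i=O(\|Z\|)$ for each $i$. The identity $\zeta^2+|\zeta|^2=2\zeta\operatorname{Re}\zeta$ now gives
$$\sum\zeta_i^2=-\sum|\zeta_i|^2+o(Z),$$
and in particular $\sum|\zeta_i|^2=O(\|Z\|)$. Choose $q$ with $q'=p$ and $q(0)=0$. By (6) again,
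$$\langle p(N),Z\rangle=\operatorname{Re}\sum q(\zeta_i)+o(Z)=-\tfrac12\operatorname{Re}p'(0)\sum|\zeta_i|^2+o(Z)\le o(Z).\qquad\square$$

## 6. The main result

Suppose that $F$ is finite at $X$, and put $x=\operatorname{Re}\lambda(X)$. A *level* is a maximal set $L$ of indices on which $x$ is constant. Let $V_L$ be the sum of the corresponding generalized eigenspaces of $X$. Call the level *flat* if every vector in $\partial f(x)$ is constant on $L$, and *sharp* otherwise.

Since $f$ is polyhedral, $\partial f(x)$ is nonempty, its recession cone is $\partial^\infty f(x)$, and
$$f(x+z)=f(x)+\sup\{y^Tz:y\in\partial f(x)\}\quad\text{for small }z .$$
Near $x$, therefore, $f$ depends on the coordinates of a flat level only through their sum.

**Theorem 3 (Subgradients).** *Let $f$ be a permutation-invariant polyhedral convex function, and let $F=f\circ\operatorname{Re}\lambda$ be finite at $X\in M(n)$. Then $Y\in\partial F(X)$ if and only if the following conditions hold.*

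(i) *$XY=YX$.*

(ii) *The joint eigenvalues $(\lambda_i,y_i)$ satisfy $y\in\partial f(\operatorname{Re}\lambda)$.*

(iii) *$Y$ is scalar on $V_L$ for each flat level $L$.*

(iv) *On each joint eigenspace, the nilpotent parts of $X$ and $Y$ form an admissible pair.*

*The same conditions, with $\partial^\infty f$ in place of $\partial f$ in (ii), describe $\partial^\infty F(X)$.*

*Proof. Necessity.* Let $X_r\to X$ with $F(X_r)\to F(X)$, and let $Y_r\to Y$ with $Y_r\in t_r\hat\partial F(X_r)$. Here $t_r=1$ in the ordinary case and $t_r\downarrow0$ in the horizon case. By the Slopes Proposition, $Y_r=p_r(X_r)$, where the divided differences of $p_r$ at pairs of eigenvalues have nonnegative real part. Condition (i) follows.

Choose $\gamma\in\mathbf C$ so that $X+\gamma Y$ has different eigenvalues on different joint eigenspaces. Fix one such space, with projection $P$, dimension $m$ and nilpotent parts $(N,M)$, and put $k=\lceil m/2\rceil$. The corresponding spectral projections $P_r$ of $X_r+\gamma Y_r$ converge to $P$ and commute with $X_r$ and $Y_r$. It follows that the joint eigenvalues of $(X_r,Y_r)$, suitably ordered, converge to those of $(X,Y)$. The Slopes Proposition now gives (ii).

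Group the $m$ eigenvalues of $X_r$ on the range of $P_r$ into pairs $(\mu_j,\mu_j')$, leaving one eigenvalue $\mu_k$ unpaired if $m$ is odd. For each pair put $\theta_j=p_r[\mu_j,\mu_j']$, and for an unpaired eigenvalue put $\theta_k=0$. The polynomial
$$p_r(z)-p_r(\mu_j)-\theta_j(z-\mu_j)$$
is divisible by $(z-\mu_j)(z-\mu_j')$ for a pair, and by $z-\mu_k$ for an unpaired eigenvalue. By the Cayley–Hamilton theorem, the product of these $k$ polynomials, evaluated at $X_r$, vanishes on the range of $P_r$.

Since each $\operatorname{Re}\theta_j\ge0$, we can rescale the factors to obtain
$$\prod_{j=1}^k\ell_{z_j}\big(X_r-\mu_jI,\ Y_r-p_r(\mu_j)I\big)\,P_r=0,\qquad|z_j|\le1 .$$
Pass to a subsequence along which the numbers $z_j$ converge. In the limit, a product of $k$ admissible forms in $(N,M)$ vanishes. The Admissible Pairs Theorem gives (iv).

Finally, let $L$ be flat, and let $Q_r$ be the spectral projection of $X_r$ for the eigenvalues near those indexed by $L$. For large $r$, every small matrix $Z=Q_rZQ_r$ of trace zero satisfies $F(X_r+Z)=F(X_r)$. Hence $\langle Y_r,Z\rangle=0$ for all such $Z$, so $Y_r$ is scalar on the range of $Q_r$. Taking limits gives (iii).

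*Sufficiency.* Assume (i)–(iv), and put $x=\operatorname{Re}\lambda$. The convex set $\partial f(x)$ is invariant under permutations within levels. By averaging, its relative interior contains a vector $\bar y$ that is constant on each level. Let $\bar Y$ act on each $V_L$ as the corresponding scalar.

For $0<\epsilon<1$, the matrix $(1-\epsilon)Y+\epsilon\bar Y$ also satisfies (i)–(iv). Since $\partial F(X)$ is closed, we may therefore assume that $y$ lies in the relative interior of $\partial f(x)$.

Let $e^1,\dots,e^n$ be the standard basis of $\mathbf R^n$. If $i$ and $j$ lie in the same sharp level, invariance shows that $e^i-e^j$ is parallel to $\partial f(x)$. Let $\beta$ range over the index sets of the joint eigenspaces within sharp levels. For some $c>0$, all vectors
$$y+c\sum_\beta(e^{i_\beta}-e^{j_\beta}),\qquad i_\beta,\,j_\beta\in\beta,$$
then lie in $\partial f(x)$. Hence every $z\in\mathbf R^n$ satisfies
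$$f(x+z)\ge f(x)+y^Tz+c\sum_\beta\Big(\max_{i\in\beta}z_i-\min_{i\in\beta}z_i\Big). \tag{7}$$

We now construct a pair $(X',Y')$ arbitrarily close to $(X,Y)$. On flat levels, make no change. On the joint eigenspace $\beta$, with joint eigenvalue $(\mu_\beta,y_\beta)$, use Theorem 2(c) to put
$$X'=(\mu_\beta+i\epsilon_\beta)I+N_\beta,\qquad Y'=y_\beta I+p_\beta(N_\beta).$$
Here $N_\beta$ is nilpotent, $p_\beta(0)=0$ and $\operatorname{Re}p_\beta'(0)\ge0$. Choose the small reals $\epsilon_\beta$ so that the eigenvalues $\mu_\beta+i\epsilon_\beta$ are distinct. The real parts have not changed, so $F(X')=F(X)$.

For small $Z$, order the eigenvalues of $X'+Z$ to match those of $X'$, and write their real parts as $x+z$. By (6) and (iii),
$$y^Tz=\Big\langle Y'-\sum_\beta p_\beta(N_\beta),\,Z\Big\rangle+o(Z),$$
where each $N_\beta$ is extended by zero on the other summands. The Splitting Lemma bounds the last term of (7) below by $\sum_\beta\langle p_\beta(N_\beta),Z\rangle+o(Z)$. Therefore
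$$F(X'+Z)\ge F(X')+\langle Y',Z\rangle+o(Z).$$
Thus $Y'\in\hat\partial F(X')$, and in the limit $Y\in\partial F(X)$.

If $Y$ satisfies the horizon conditions instead, then $\bar Y+tY$ satisfies (i)–(iv) for every $t>0$, and so lies in $\partial F(X)$. Dividing by $t\to\infty$ and using a diagonal argument gives $Y\in\partial^\infty F(X)$. □

*Note 1.* If $X$ and $Y$ are Hermitian, then (i) and (ii) imply (iii) and (iv). What remains are the conditions in Lewis's formula [10, Thm 6].

Call an eigenvalue of $X$ *active* if its real part is $\alpha(X)$.

**Corollary 2 (Spectral abscissa).** *For any $X\in M(n)$, let $\mathcal K(X)$ be the set of matrices $Y$ that commute with $X$, vanish on the generalized eigenspaces of the inactive eigenvalues, have real nonnegative eigenvalues, and satisfy condition (iv). Then*
$$\partial\alpha(X)=\{Y\in\mathcal K(X):\operatorname{tr}Y=1\},\qquad\partial^\infty\alpha(X)=\{Y\in\mathcal K(X):\operatorname{tr}Y=0\}.$$
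*If $\alpha(X)=0$, then $\mathcal K(X)$ is the limiting normal cone at $X$ to the set $\{\alpha\le0\}$.*

*Proof.* Apply the Subgradients Theorem to $f(x)=\max_ix_i$ and to the indicator function of the nonpositive orthant. In both cases the inactive levels are flat, and subgradients of $f$ vanish on them. The active level is sharp unless it is a singleton. □

**Corollary 3 (Spectral radius).** *Suppose that the spectral radius $\rho(X)$ is positive. Then $Y\in\partial\rho(X)$ if and only if $XY=YX$, $\operatorname{tr}XY=\rho(X)$, and the following hold on each joint eigenspace, with joint eigenvalue $(\mu,y)$.*

- *If $|\mu|<\rho(X)$, then $Y$ vanishes there.*
- *If $|\mu|=\rho(X)$, then $\mu y\ge0$, and the nilpotent parts of $\mu^{-1}X$ and $XY$ form an admissible pair.*

*Proof.* Let $h(z)$ be a branch of $\log z$ near each eigenvalue of maximal modulus, and $z-C$ near the other eigenvalues, where $C$ is a large real constant. Then $h$ is univalent near the spectrum. The map $Z\mapsto h(Z)$ is therefore a diffeomorphism near $X$, and $\rho=\exp\circ\,\alpha\circ h$ there.

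A matrix $W$ commuting with $X$ satisfies $\operatorname{tr}(W\,Dh(X)Z)=\operatorname{tr}(Wh'(X)Z)$ for all $Z$. Hence
$$\partial\rho(X)=\rho(X)\,h'(X)\,\partial\alpha(h(X)).$$
Now apply Corollary 2. For an eigenvalue $\mu$ of maximal modulus, the nilpotent part of $h(X)$ is $\log(I+N/\mu)$. By Theorem 2(c), applying a power series $z+O(z^2)$ to the first member of a pair does not affect admissibility. We may therefore replace this nilpotent part by $N/\mu$. □

## 7. Clarke subgradients

The *Clarke subdifferential* of the abscissa is
$$\partial^c\alpha(X)=\operatorname{cl}\operatorname{conv}\big(\partial\alpha(X)+\partial^\infty\alpha(X)\big)$$
(see [11, Thm 3.57]). We show that taking the convex hull leaves at most one linear inequality from condition (iv) for each active eigenvalue.

Let $N$ be nilpotent. Let $a$ be the size of a largest Jordan block, and let $b$ be the total size of the remaining blocks. Suppose $a\ge b+2$, or equivalently $a>\lceil(a+b)/2\rceil$. Then $N^{a-2}$ annihilates the remaining blocks. Every $Y$ commuting with $N$ therefore satisfies
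$$N^{a-2}Y=yN^{a-2}+\sigma(Y)N^{a-1}, \tag{8}$$
where $y$ is an eigenvalue of $Y$. This defines a linear functional $\sigma$. In a Jordan basis, it is the superdiagonal entry of $Y$ within the largest block.

Call $N$ *exceptional* if $a=b+2$, $b\ge1$, and the sizes of the remaining blocks differ by at most one. Call $N$ *dominant* if $a\ge b+2$ and $N$ is not exceptional.

**Lemma 5 (Largest block).** *Suppose $a\ge b+2$, and put $k=\lceil(a+b)/2\rceil$. Let $M$ be nilpotent and commute with $N$.*

(i) *If $\operatorname{Re}\sigma(M)\ge0$, then $(N,M)$ is admissible. If $N$ is dominant, the converse also holds.*

(ii) *If $N$ is exceptional, then some $M_0$ commuting with $N$ satisfies $M_0^k=0$ and $\sigma(M_0)=1$.*

*Proof.* (i) Use the notation of §4. We have $N^k\ne0$ and $d\ge a-1\ge k$. If $d>a-1$, then the first case of the Dichotomy Lemma holds, and $\Phi(s^d)=0$. This makes $\ell_0$ proportional to $s$, contradicting $N^k\ne0$. So $d=a-1$, and we can choose $\Phi$ with $\Phi(s^d)=1$. By (8), $\Phi(s^{d-1}t)=\sigma(M)$.

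In the first case of the dichotomy, $\zeta$ is proportional to $(1,\sigma(M))$. The pair is then admissible exactly when $\operatorname{Re}\sigma(M)\ge0$.

In the second case, the $k$ roots of the polynomial $\theta\mapsto\Phi((t-\theta s)^k)$ have mean $\sigma(M)$. If $\operatorname{Re}\sigma(M)\ge0$, one root has nonnegative real part, so the pair is admissible.

It remains to show that in the second case $N$ is exceptional. Here $a=k+1$ and $b=k-1\ge1$. Since $\dim\mathfrak m^2v/\mathfrak m^3v\le2$, some series $g$ of order exactly two annihilates $V$. If $g$ has a nonzero coefficient of $t^2$, then $\dim V/NV\le2$. So $N$ has only two blocks and is exceptional.

Otherwise the quadratic part of $g$ is $s\ell$, for a linear form $\ell$. This form is not proportional to $s$, since that would give $s^kv\in\mathfrak m^{k+1}v=0$. Hence $g$ factors in $R$ as $AB$, where $A$ and $B$ have linear parts $s$ and $\ell$.

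The subspace $W=\mathbf C[N]v$ is a largest Jordan block, so the remaining blocks give the type of $N$ on $V/W$. The quotient $V/BV$ is generated by $v$ under $N$, so $V=W+BV$. Moreover $\dim V/BV\ge k$, because $A^{k-1}v\in BV$ would imply $N^kv=A^kv=0$. Thus $W\cap BV$ lies in the line spanned by $N^kv$, which $\mathfrak m$ annihilates.

Consequently $V/W\cong BV/(W\cap BV)$ is a single Jordan block for $B$, and $N$ acts on it as a power series in $B$. The block sizes of such an operator differ by at most one.

(ii) Suppose that there are $j$ remaining blocks. In the $2k$-dimensional algebra $V=\mathbf C[A,B]/(AB,A^k-B^k)$, consider multiplication by $A+B^j$. The element $1$ generates a largest block $W$, of size $k+1$. On $V/W\cong BV/\mathbf CB^k$, which has dimension $k-1$, the operator acts as $B^j$. It therefore has the same type as $N$, and we may identify the two.

Put $M_0=A+e^{i\pi/k}B$. Then $M_0^k=0$, whereas
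$$N^{k-1}M_0=A^k+e^{i\pi/k}B^{j(k-1)+1}\ne0,$$
since $k\ge2$. Thus $\sigma(M_0)\ne0$, and rescaling completes the proof. □

Let $Y$ commute with $X$, and write both in a Jordan basis for $X$. Let $\tau_{\mu,d}(Y)$ be the sum of the diagonal entries of $Y$ within all Jordan blocks of size $d$ for the eigenvalue $\mu$. Call $\mu$ *dominant* if the nilpotent part of $X$ on its generalized eigenspace is dominant, and write $\sigma_\mu$ for the associated functional (8).

**Theorem 4 (Clarke subgradients).** *For any $X\in M(n)$, the set $\partial^c\alpha(X)$ consists of the matrices $Y$ of trace one that commute with $X$, vanish on the inactive generalized eigenspaces, and satisfy*
$$\tau_{\mu,d}(Y)\in[0,\infty)\quad\text{for all active }\mu\text{ and all }d,$$
$$\operatorname{Re}\sigma_\mu(Y)\ge0\quad\text{for all dominant active }\mu .$$

*Proof.* The set described is closed and convex. For one inclusion, it suffices to check that every $Y\in\mathcal K(X)$ satisfies the two displayed conditions.

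In the notation of (2), applied to the generalized eigenspace of $\mu$, we have $\tau_{\mu,d}(Y)=d\operatorname{tr}Y_d$. This is a sum of eigenvalues of $Y$, so it is nonnegative.

If $\mu$ is dominant, one joint eigenspace carries its largest block. The type of $X-\mu I$ there arises by deleting some smaller blocks, possibly none, so it is still dominant. Restricting (8) to that space and applying Lemma 5(i) gives $\operatorname{Re}\sigma_\mu(Y)\ge0$.

Conversely, let $Y$ belong to the set described. Let $D$ be scalar on each group of Jordan blocks with the same eigenvalue and size, with $\tau_{\mu,d}(D)=\tau_{\mu,d}(Y)$ for all $\mu$ and $d$. Corollary 2 shows $D\in\partial\alpha(X)$. Since $\partial^\infty\alpha(X)$ is a cone, it suffices to write $Y-D$ as a sum of horizon subgradients.

We work on one active generalized eigenspace, with nilpotent part $N$ and block data $a,b$. The images of $Y-D$ under (2) have trace zero, and matrices of trace zero are sums of nilpotent matrices. So $Y-D$ is a sum of nilpotent matrices $M_i$ commuting with $N$. If $a\le b+1$, every pair $(N,M_i)$ is admissible by definition, and we are done.

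If $a\ge b+2$, write
$$Y-D=\sum_i\big(M_i-\sigma(M_i)N\big)+\sigma(Y)N .$$
By Lemma 5(i), each term in the sum is a horizon subgradient. When $N$ is dominant, so is $\sigma(Y)N$. When $N$ is exceptional, Lemma 5 shows that $\sigma(Y)N$ is the sum of the horizon subgradients $\sigma(Y)M_0$ and $\sigma(Y)(N-M_0)$. □

## 8. Matrices with two Jordan blocks

We end with two small cases of Corollary 2. Write $E_{ij}$ for the matrix units.

First let $X=E_{12}\in M(3)$, the case studied in [7]. The matrices commuting with $X$ are
$$Y=\begin{pmatrix}a&b&c\\0&a&0\\0&d&e\end{pmatrix}.$$
If $a=e$, there is one joint eigenspace, and admissibility is automatic because $X^2=0$. If $a\ne e$, the nilpotent parts on the two-dimensional joint eigenspace satisfy $M=(b+cd/(a-e))N$. Thus $Y\in\partial\alpha(X)$ exactly when $a,e\ge0$, $2a+e=1$, and
$$a=e\qquad\text{or}\qquad\operatorname{Re}\Big(b+\frac{cd}{a-e}\Big)\ge0 .$$

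Now let $X=E_{12}+E_{23}\in M(4)$, with blocks of sizes three and one. The nilpotent matrices commuting with $X$ are
$$M=bX+b'X^2+cE_{14}+dE_{43},$$
and they satisfy $(M-\theta X)^2=\big((b-\theta)^2+cd\big)X^2$. Hence
$$\tfrac14I+M\in\partial\alpha(X)\iff M\in\partial^\infty\alpha(X)\iff\operatorname{Re}b+\big|\operatorname{Re}\sqrt{-cd}\,\big|\ge0 .$$
Coupling between the two blocks can therefore compensate for a negative value of $\operatorname{Re}b$, and no restriction on $b$ survives in the Clarke subdifferential. More generally, at a nilpotent matrix with two Jordan blocks, Theorem 4 shows that the superdiagonal sign restriction survives exactly when the block sizes differ by at least three.
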